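\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,linkcolor=blue]{hyperref}
\newtheorem{them}{Theorem}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\Search}{\mathrm{Search}}
\newcommand{\eop}{\hfill$\square$\medskip}

\title{\bf Bearing-only Protocols for Shortest Distance Optimization Problems:
Critical Angle and Query Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of the sum of squared distances to $n$ compact convex
sets in $\R^m$ when each agent senses its set only through bearings. At a point
outside the set, the agent learns the direction of the projection up to an
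adversarial angle $\theta<\pi/2$ that does not decay. First, we prove that
$\pi/4$ is the critical angle of the problem itself. If $\theta<\pi/4$, a
distributed continuous-time protocol converges to an exact optimum for
arbitrary sets, intersecting or not. If $\theta\ge\pi/4$, no algorithm
guarantees even a constant accuracy, however many bearings it takes. Then we
find the cost of passing this barrier for sets that contain a ball of radius
$r$ at an unknown place. With $\bar k=\min\{m,\sec^2\theta\}$, a deterministic
search reaches the interior of such a set after
$\exp(O(m\bar k\log\sec\theta))\log(2/r)$ bearings, and polynomially many more
solve the problem. For $\theta$ near $\pi/2$, every randomized algorithm needs
$\exp(\Omega(m\bar k))$ bearings, so the exponent is optimal up to the factor
$\log\sec\theta$.
\end{abstract}

\section{Introduction}

Source localization, facility placement and other network tasks ask for a point
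that is as close as possible to several convex sets, each known to one agent.
Lou, Hong and Wang \cite{lhw} called the least squares form of this task the
shortest distance optimization problem (SDOP). When the sets have a common
point, it becomes the convex intersection problem (CIP), for which projected
consensus algorithms are available in discrete time \cite{nop} and in
continuous time \cite{sjh}.

Those algorithms use exact projections. Two models of inexact projection have
been proposed for them, and both bound the angle between the reported direction
and the true one. In the model of Lou, Shi, Johansson and Hong \cite{lsjh}, the
reported point lies anywhere between the agent and the supporting hyperplane.
They showed that $\pi/4$ is critical for the boundedness of one discrete-time
iteration. In \cite{lhw}, the reported point lies on the boundary of the set,
and the continuous-time states are bounded at every angle. Both papers prove
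optimality only when the stepsizes are not summable but their products with the
angles are. This excludes a sensor with a fixed angular error, for which
\cite{lhw} gives only a nonvanishing error bound.

Other results on fixed errors need further structure. Inexact alternating
projections converge locally when the error is small compared with the
transversality of two intersecting sets \cite{llm,kt}. Search with angular
hints has been studied for a point target in the plane \cite{bdpp}. Convex
optimization needs only membership tests, provided that a ball inside the set
is given in advance \cite{gls,lsv}. Without such a ball, membership tests alone
need about $r^{-m}$ trials to find a body of inradius $r$.

Our objective is to decide when SDOP can be solved at all under a persistent
angular error, and at what cost. We use only the information common to the two
models, namely a direction without a range. The contributions are the
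following.
\begin{itemize}
\item For general compact convex sets, SDOP is solvable from bearings if and
only if $\theta<\pi/4$ (Theorem \ref{critical}). Unlike the threshold in
\cite{lsjh}, this one concerns all algorithms. Below it, a distributed protocol
reaches an exact optimum with no assumption on smoothness, interior points or
intersection (Theorem \ref{protocol}).

\item For sets containing a ball of radius $r$, we give a search that works at
every angle $\theta<\pi/2$ (Theorem \ref{upper}). Its cost is logarithmic in
$1/r$, which is optimal, and singly exponential in $m$ for each fixed angle.

\item We prove a nearly matching lower bound (Theorem \ref{lower}). As
$\theta\to\pi/2$, the base of the exponential in $m$ lies between
$\exp(c\sec^2\theta)$ and $\exp(C\sec^2\theta\log\sec\theta)$. The proof
constructs $\exp(\Omega(m\bar k))$ convex bodies with disjoint interiors that
share a single field of bearings.
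\end{itemize}

Section 2 collects preliminaries, and Section 3 formulates the problem. Section
4 discusses what bearings reveal and what they hide. Section 5 treats general
convex sets, and Section 6 treats sets with nonempty interior. Section 7
concludes. One geometric lemma is proved in the Appendix.

\emph{Notations:} $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean
norm and inner product; $\angle(y,z)$ is the angle between two vectors;
$\B(o,\rho)$ is a closed ball; $\co$ is the convex hull; for a nonempty closed
convex set $K$, $P_K$ is the projection onto $K$, $|v|_K=|v-P_K(v)|$, and
$\nu_K(v)=(v-P_K(v))/|v|_K$ for $v\notin K$; ``null'' and ``almost every''
refer to Lebesgue measure on $\R^m$; $c,C$ are positive absolute constants.

\section{Preliminaries}

This section lists the facts we need on graphs, convex sets and consensus.

\subsection{Graph Theory}

The agents $1,\dots,n$ communicate over a piecewise constant undirected graph
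$\mathcal G(t)$ whose switching times are separated by a positive dwell time.
The neighbor set of agent $i$ is $\mathcal N_i(t)$. The graph is
\emph{uniformly jointly connected} if, for some $T>0$, its union over every time
interval of length $T$ is connected.

\subsection{Convex Analysis}

We often use the elementary bound
\begin{equation}\label{unit}
\Big|\frac{y}{|y|}-\frac{z}{|z|}\Big|\le\frac{2|y-z|}{|z|},\qquad y,z\ne0.
\end{equation}

\begin{lem}\label{convex}
Let $K$ be closed and convex, $v\notin K$ and $\nu=\nu_K(v)$.

(i) $\langle\nu,y-v\rangle\le-|v|_K$ for all $y\in K$.

(ii) If $F\subseteq K$ is nonempty, closed and convex, then
$\langle\nu,\nu_F(v)\rangle\ge|v|_K/|v|_F>0$.

(iii) If $|v'-v|<|v|_K$, then $v'\notin K$ and
$|\nu_K(v')-\nu|\le2|v'-v|/|v|_K$.

(iv) If $A$ is an affine subspace, $o\in A$ and $A\cap\B(o,\rho)\subseteq K$,
then the component of $\nu$ parallel to $A$ has norm at most $|v-o|/\rho$.
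\end{lem}

\emph{Proof.} (i) is the variational inequality of the projection. Taking
$y=P_F(v)$ in it gives (ii). (iii) follows from (\ref{unit}) because $I-P_K$ is
nonexpansive. For (iv), maximize the left side of (i) over $A\cap\B(o,\rho)$.
\eop

\begin{lem}\label{nets}
(i) A ball of radius $R$ in $\R^m$ contains an $\ell$-net with at most
$(1+2R/\ell)^m$ points.

(ii) For $d\ge2$, there are at least $(2/\sqrt3)^d$ unit vectors in $\R^d$ with
pairwise inner products at most $1/2$.
\end{lem}

\emph{Proof.} Both are standard volume bounds for maximal separated sets. In
(ii), the caps of angular radius $\pi/3$ around a maximal family cover the
sphere, and each has normalized area at most $\frac12(\sqrt3/2)^{d-1}$. \eop

The next lemma is Theorem 4.3.13 of \cite{gls}; see \cite{lsv} for a faster
randomized version. The nearly feasible point produced there is made feasible
by moving it slightly towards $o$.

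\begin{lem}\label{member}
Let $K\subseteq\R^d$ be closed and convex with
$\B(o,\rho)\subseteq K\subseteq\B(0,R)$, where $o$, $\rho\le1$ and $R\ge1$ are
known. Let $\varphi$ be a known convex $1$-Lipschitz function and
$0<\varepsilon<1$. A deterministic algorithm finds $y\in K$ with
$\varphi(y)\le\min_K\varphi+\varepsilon$ using a number of membership tests
polynomial in $d$ and $\log(R/(\rho\varepsilon))$.
\end{lem}

\subsection{Consensus}

The following estimate combines exponential consensus with variation of
constants (see \cite{sj}).

\begin{lem}\label{cons}
Let $\mathcal G(t)$ be uniformly jointly connected. There are $B,\beta>0$ such
that every solution of $\dot z_i=\sum_{j\in\mathcal N_i(t)}(z_j-z_i)+w_i(t)$
with piecewise continuous $w_i$ satisfies
$$
H(t)\le Be^{-\beta t}H(0)+B\int_0^te^{-\beta(t-s)}\max_i|w_i(s)|\,ds,
$$
where $H(t)=\max_{i,j}|z_i(t)-z_j(t)|$.
\end{lem}

\section{Approximate Bearings and Problem Formulation}

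Let $m,n\ge2$. Agent $i$ is associated with a nonempty compact convex set
$X_i\subseteq\B(0,1)\subseteq\R^m$. SDOP is the problem
$$
f^*=\min_{x\in\R^m}f(x),\qquad f(x)=\sum_{i=1}^n|x|^2_{X_i}.
$$
A point $x$ is an \emph{$\varepsilon$-solution} if $f(x)\le f^*+\varepsilon$.

\begin{defn}\label{bearing}
Let $0<\theta<\pi/2$. A $\theta$-bearing map of $K$ is a map $g:\R^m\to\R^m$
such that $g(v)=0$ for $v\in K$, and
$$
|g(v)|=1,\qquad\langle g(v),-\nu_K(v)\rangle\ge\cos\theta
\qquad\mbox{for }v\notin K.
$$
\end{defn}

An \emph{instance} consists of the sets $X_i$ and a $\theta$-bearing map $g_i$
of each. A \emph{query} evaluates one $g_i$ at one point. An \emph{algorithm}
knows $m,n,\theta$ and chooses its successive queries and its output as
measurable functions of the earlier answers and, possibly, a random seed. Only
queries are counted. Thus our lower bounds allow unlimited memory, computation
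and communication.

\begin{rem}
An approximate projection of $v\notin K$ in the sense of \cite{lhw} yields a
bearing after normalization. So does one in the sense of \cite{lsjh}, if it
differs from $v$. Hence our algorithms apply to both models. Our lower bounds
apply to the model of \cite{lsjh} (Remark \ref{triangle}). They do not apply
when a point of the set is reported, as in \cite{lhw}.
\end{rem}

Each of the following assumptions is used only where it is stated.

\medskip
\noindent{\bf A1} (Connectivity) $\mathcal G(t)$ is uniformly jointly connected.

\noindent{\bf A2} (Interior) Each $X_i$ contains a ball of a known radius
$r\in(0,1]$. The center of the ball is unknown.

\section{Discussions on Walks and Indistinguishability}

In this section, we analyze two ways of following the bearings and give the
principle behind our lower bounds.

\subsection{Walking along Bearings}

Let $g$ be a $\theta$-bearing map of $K$. For $v\notin K$, $y\in K$ and $h>0$,
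\begin{align}
|v+hg(v)|_K^2&\le|v|_K^2-2h|v|_K\cos\theta+h^2,\label{approach}\\
|v+hg(v)-y|^2&\le|v-y|^2+2h|v-y|\sin\theta+h^2.\label{escape}
\end{align}
The first inequality follows by expanding $|v+hg(v)-P_K(v)|^2$. For the second,
Lemma \ref{convex} (i) gives $\angle(-\nu_K(v),v-y)\ge\pi/2$, so
$\angle(g(v),v-y)\ge\pi/2-\theta$.

Thus a walk with small steps has net speed at least $\cos\theta$ far from $K$,
and at most $\sin\theta$ if it starts near $K$, up to small errors. Below
$\pi/4$ the two cases can be told apart.

\begin{lem}\label{test}
Let $\theta<\pi/4$, $\gamma=(\cos\theta-\sin\theta)/3$ and
$J=\lceil4/\gamma^2\rceil$. Given $v_0$ and $h>0$, put $v_{j+1}=v_j+hg(v_j)$,
and accept $v_0$ if $|v_J-v_0|<Jh(\cos\theta-\gamma)$. Then $v_0$ is accepted
if $|v_0|_K\le h$, and rejected if $|v_0|_K>2Jh$.
\end{lem}

\emph{Proof.} We use $\sqrt{d^2+a}\le d+a/(2d)$. If $|v_0|_K>2Jh$, then
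$|v_j|_K\ge Jh\ge h/\gamma$ for $j\le J$. By (\ref{approach}), each step reduces
$|v_j|_K$ by at least $h(\cos\theta-\gamma)$, so $v_0$ is rejected.

If $|v_0|_K\le h$, put $d_j=|v_j-P_K(v_0)|$. When $d_j\ge h/\gamma$,
(\ref{escape}) gives $d_{j+1}\le d_j+h(\sin\theta+\gamma)$; this also holds if
$v_j\in K$. Otherwise $d_{j+1}\le2h/\gamma$. Hence
$$
|v_J-v_0|\le h+d_J\le3h/\gamma+Jh(\cos\theta-2\gamma)<Jh(\cos\theta-\gamma).
$$
\eop

At larger angles, we can still approach $K$ with a short walk if we guess the
distance correctly. The geometric steps below are classical for subgradient
methods \cite{goffin}.

\begin{lem}\label{descent}
Let $\theta\ge\pi/4$, $0<\eta\le\ell\le1$ and $K^+=K+\B(0,\eta)$. From any $v$,
at most $1+2\sec^2\theta\log(2/\eta)$ queries produce a point $\D(v,\ell)$ such
that

(i) $\D(v,\ell)$ and all the query points lie in $\B(v,4\ell\sec\theta)$;

(ii) if $|v|_{K^+}\le\ell$, then $\D(v,\ell)\in K^+$.
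\end{lem}

\emph{Proof.} Put $v_0=v$, $\ell_j=2\ell\sin^j\theta$ and
$v_{j+1}=v_j+\ell_j\cos\theta\,g(v_j)$. Return the first $v_j$ with
$\ell_j\le\eta$. The count follows from $\sin\theta\le\exp(-\cos^2\theta/2)$.
The walk has length at most $2\ell\cos\theta/(1-\sin\theta)\le4\ell\sec\theta$,
which gives (i).

In case (ii), $|v_0|_K\le\ell_0$. If $v_j\in K$, the walk stays there. If
$0<|v_j|_K\le\ell_j$, the right side of (\ref{approach}) is convex in
$|v_j|_K$, so it is at most
$\ell_j^2\max\{\cos^2\theta,\sin^2\theta\}=\ell_{j+1}^2$. By induction,
$|v_j|_K\le\ell_j$ for all $j$. \eop

\subsection{Compatible Families}

\begin{defn}
A finite family of compact convex sets is $\theta$-compatible if, for almost
every $v$, there is a unit vector $g$ with
$\langle g,-\nu_K(v)\rangle>\cos\theta$ for all members $K$ that do not contain
$v$.
\end{defn}

\begin{lem}\label{hide}
Let $n=2$. For $i=1,2$, let $X_i^1,\dots,X_i^M\subseteq\B(0,1/2)$ be a
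$\theta$-compatible family, and let $S^1,\dots,S^M$ be closed sets. For
$\zeta\in\B(0,1/2)$, consider instances with sets $X_1^j+\zeta$ and
$X_2^j+\zeta$, and call an output correct if it lies in $S^j+\zeta$.

(i) Suppose all $X_i^j$ are null and the $S^j$ are pairwise disjoint. Then every
algorithm, even with infinitely many queries, is correct with probability at
most $1/M$ on some such instance.

(ii) Suppose $X_2^j$ does not depend on $j$, and almost every point lies in at
most one $X_1^j$ and in at most one $S^j$. Then every algorithm with at most $N$
queries is correct with probability at most $(N+1)/M$ on some such instance.
\end{lem}

\emph{Proof.} Fix a dense sequence of unit vectors. If $v\in\bigcap_jX_i^j$,
put $\hat g_i(v)=0$. Otherwise let $\hat g_i(v)$ be the first term of the
sequence that satisfies the strict inequalities in the definition of
compatibility. Such a term exists outside a null set $Z_i$, on which we put
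$\hat g_i=0$. Define the bearing of $X_i^j+\zeta$ at $v+\zeta$ to be $0$ if
$v\in X_i^j$, the exact direction if $v\in Z_i\setminus X_i^j$, and
$\hat g_i(v)$ otherwise. This is a $\theta$-bearing map.

Fix the seed of the algorithm. In the \emph{reference run}, every query $v$ to
agent $i$ is answered by $\hat g_i(v-\zeta)$. This run does not depend on $j$.
Its answers come from a countable set. Hence its queries, and its output if it
stops, lie in a countable set $V$ that does not depend on $\zeta$. For almost
every $\zeta$, the set $V-\zeta$ misses $Z_1$, $Z_2$ and all the null sets in
the hypotheses. For such $\zeta$, the run on instance $j$ follows the reference
run until some query $v$ to some agent $i$ satisfies
$v-\zeta\in X_i^j\setminus\bigcap_lX_i^l$.

In case (i) this never happens, and the common output is correct for at most one
$j$. In case (ii), each of the first $N$ reference queries has this property for
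at most one $j$. The remaining instances have a common output, which is correct
for at most one of them. Now average over the seed, over uniform $j$ and over
uniform $\zeta$. \eop

\begin{rem}\label{triangle}
The proof is unchanged if each nonzero answer $\hat g_i(v)$ comes with the
largest integer power $\lambda$ of $2$ not exceeding the smallest positive
distance from $v$ to a member of the family. The point $v+\lambda\hat g_i(v)$ is
then an approximate projection in the sense of \cite{lsjh}. Also, lower bounds
for two agents extend to $n>2$: give the other agents the set $\B(0,1)$ with
exact bearings.
\end{rem}

\section{General Convex Sets}

In this section, the sets may have any dimension, and their intersection may be
empty.

\begin{them}\label{critical}
(i) If $\theta<\pi/4$, then for every $\varepsilon>0$ a deterministic algorithm
finds an $\varepsilon$-solution of every instance with at most
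$nJ(1+32nJ/\varepsilon)^m$ queries, where $J$ is as in Lemma \ref{test}.

(ii) If $\theta\ge\pi/4$ and $\varepsilon<1/16$, then every algorithm finds an
$\varepsilon$-solution with probability at most $1/2$ on some instance with
$\bigcap_iX_i\ne\emptyset$. This holds even if the algorithm makes infinitely
many queries and its output is the limit of its estimates.
\end{them}

\emph{Proof.} (i) Agent $i$ applies the test of Lemma \ref{test} to every point
of an $h$-net of $\B(0,1)$. Let $\hat X_i^h$ be the convex hull of the accepted
points. This takes at most $J(1+2/h)^m$ queries, and
\begin{equation}\label{haus}
d_H(\hat X_i^h,X_i)\le2Jh,
\end{equation}
where $d_H$ is the Hausdorff distance. The function
$\hat f(x)=\sum_i|x|^2_{\hat X_i^h}$ differs from $f$ by at most $8nJh$ on
$\B(0,1)$, and this ball contains the minimizers of both. Take
$h=\varepsilon/(16nJ)$ and output a minimizer of $\hat f$.

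(ii) Let $|e|=1/2$, and let $I$ be the segment from $0$ to $e$. Put
$$
(X_1^1,X_2^1)=(\{0\},I),\qquad(X_1^2,X_2^2)=(I,\{e\}).
$$
For each agent, the two possible sets are nested. By Lemma \ref{convex} (ii),
their projection directions at any $v\notin I$ form an acute angle. The bisector
makes an angle less than $\pi/4$ with both, so both families are
$\theta$-compatible. All four sets are null because $m\ge2$. The sets of
$\varepsilon$-solutions lie in the disjoint balls $\B(0,\sqrt\varepsilon)$ and
$\B(e,\sqrt\varepsilon)$. Lemma \ref{hide} (i) applies with $M=2$. \eop

We have not optimized the count in (i). It already gives exact distributed
convergence at a bounded sensing rate. Let agent $i$ make one query per unit
time and compute $\hat X_i^h$ for $h=2^{-1},2^{-2},\dots$ in turn. Let
$\hat X_i(t)$ be the latest completed set, initially $\{0\}$. The query points
are separate from the estimate $x_i$, which follows the dynamics of \cite{lhw}
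for these sets:
\begin{equation}\label{system}
\dot x_i=\sum_{j\in\mathcal N_i(t)}(x_j-x_i)
+\frac1{1+t}\big(P_{\hat X_i(t)}(x_i)-x_i\big),\qquad i=1,\dots,n.
\end{equation}

\begin{them}\label{protocol}
Suppose {\bf A1} holds and $\theta<\pi/4$. For every instance and every initial
condition, all states of (\ref{system}) converge to a common minimizer of $f$.
\end{them}

\emph{Proof.} The states stay in the ball around $0$ of radius
$\max\{1,\max_i|x_i(0)|\}$. By Lemma \ref{cons}, their disagreement is
$O((1+t)^{-1})$. The set with $h=2^{-l}$ is completed by time $O(2^{lm})$, so
(\ref{haus}) gives $d_H(\hat X_i(t),X_i)=O((1+t)^{-1/m})$. Adding the
variational inequalities of two projections shows that
$$
|P_K(v)-P_{K'}(v)|^2\le(|v|_K+|v|_{K'})\,d_H(K,K').
$$
Since the graph is undirected and $\nabla f(x)=2\sum_i(x-P_{X_i}(x))$, the
average $\bar x$ of the states satisfies
$$
\dot{\bar x}=-\frac{\nabla f(\bar x)}{2n(1+t)}+O\big((1+t)^{-1-1/(2m)}\big).
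$$
For any minimizer $x^*$, convexity then gives, for almost every $t$,
$$
\frac{d}{dt}|\bar x-x^*|^2\le-\frac{f(\bar x)-f^*}{n(1+t)}
+O\big((1+t)^{-1-1/(2m)}\big).
$$
The last term is integrable. Hence $|\bar x-x^*|$ converges for every minimizer
$x^*$, and $\liminf f(\bar x)=f^*$. Some limit point of $\bar x$ is therefore a
minimizer, and we take it as $x^*$. \eop

\section{Nonempty Interior Case}

Theorem \ref{critical} (ii) uses sets that a query never hits. Under {\bf A2} a
set can be hit, and in this section we bound the number of queries that this
takes.

\subsection{Upper Bound}

\begin{them}\label{upper}
Suppose {\bf A2} holds and $\pi/4\le\theta<\pi/2$. Put
$\bar k=\min\{m,\sec^2\theta\}$. With at most
$$
\exp\big(Cm\bar k\log\sec\theta\big)\log(2/r)
$$
queries, agent $i$ can deterministically find a ball of radius
$(10^{-11}r\cos^5\theta)^m$ inside $X_i$. For $0<\varepsilon<1$, an
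$\varepsilon$-solution is then found with a further number of queries polynomial
in $m$, $n$ and $\log(1/(\varepsilon r\cos\theta))$. If $\bigcap_iX_i$ contains
a ball of radius $r$, a point of $\bigcap_iX_i$ is found with a further number
polynomial in $m$, $n$ and $\log(1/(r\cos\theta))$.
\end{them}

\begin{rem}
Smaller angles are covered by taking $\theta=\pi/4$. The factor $\log(2/r)$
cannot be improved in fixed dimension. Indeed, bearings can be rounded to a
fixed net of the sphere so that each query has at most $4^m$ possible answers,
while for small $r$ the unit ball contains $(4r)^{-m}$ disjoint balls of radius
$r$.
\end{rem}

The search builds discs of dimension $0,1,\dots,m$ in a slightly enlarged set.
Lemma \ref{descent} produces exponentially many candidates for the next disc.
Some of them are correct, but we have no test to say which, and trying all of
them at every level costs $\exp(\Omega(m^2))$. We therefore explore each
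candidate with a smaller budget and ask it for an average of the bearings it has
seen. If these averages differ, their mean has smaller energy. If they agree,
either the energy drops for a second reason or their common value identifies a
correct candidate. The energy can drop only $O(\sec^2\theta)$ times. The pattern
of many calls with a reduced budget and one with the full budget is known from
decision tree learning \cite{eh} and parity games \cite{parys}.

Write $K=X_i$ and $g=g_i$, and put
$$
\kappa=\frac{\cos\theta}{100},\quad\rho_j=(\kappa^5r)^j,\quad
t_j=\kappa r\rho_j,\quad\eta=\frac{\rho_m}2,\quad K^+=K+\B(0,\eta).
$$
Then $\rho_{j+1}=\kappa^4t_j$, and Lemma \ref{descent} gives
$|\D(v,\ell)-v|\le\ell/(25\kappa)$. Note that $\nu_{K^+}(v)=\nu_K(v)$ for
$v\notin K^+$.

A \emph{frame} is a pair $(A,o)$, where $A$ is an affine subspace and $o\in A$.
For a given frame, write $j=\dim A$ and $t=t_j$, and let $Q$ be the linear
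orthogonal projection onto the directions perpendicular to $A$. The frame is
\emph{true} if $A\cap\B(o,\rho_j)\subseteq K^+$. A point $x$ is \emph{high} if
$|x|_A\ge\kappa t$, and \emph{low} otherwise. For high $x$, define
$$
A_x=\mbox{aff}(A\cup\{x\}),\qquad o_x=x+\kappa^2(o-x),\qquad
e_x=\frac{Q(x-o)}{|x|_A}.
$$
The \emph{energy} of a vector $b$ is the quadratic form
$\Psi_A(b)=2|b|^2-|Qb|^2$. It satisfies
\begin{equation}\label{energy}
|b|^2\le\Psi_A(b)\le2|b|^2,\qquad
\Psi_A(b)=\Psi_{A_x}(b)-\langle b,e_x\rangle^2.
\end{equation}

For an integer budget $s\ge0$, the procedure $\Search(A,o,s)$ ends in one of
three ways. It \emph{fails}, it \emph{reports} a vector, or it \emph{succeeds}.
A success stops the whole computation.

\begin{enumerate}
\item If $j=m$, query the $2m$ points obtained by moving $o$ by $\pm\rho_m/2$
along the coordinate axes. Succeed if all of them lie in $K$, and fail
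otherwise. If $j<m$ and $s=0$, report $g(o)$.

\item For each point $w$ of a $\kappa^3t$-net of $\B(o,2t)$, compute
$\D(w,\kappa^3t)$. The results that lie in $\B(o,2t)$ are the \emph{candidates}.

\item For each high candidate $x$, call $\Search(A_x,o_x,s-1)$. If the call
fails, discard $x$. Otherwise keep $x$ and denote the report by $b_x$. Keep all
low candidates.

\item If a convex combination $b$ of the reports has
$\Psi_A(b)\le2-s\kappa^2$, report $b$.

\item If there are no reports, fail. Otherwise let $a$ be any one of them, and
let $x^*$ maximize
$$
\Phi(x)=\langle a,Q(x-o)\rangle-50\kappa\,\big||x|_A-t\big|
$$
over the kept candidates. Compute $z=\D(x^*,\kappa t)$. If $z$ is low, fail.
Otherwise return the outcome of $\Search(A_z,o_z,s)$.
\end{enumerate}

We need two lemmas before proving Theorem \ref{upper}.

\begin{lem}\label{frames}
Let $(A,o)$ be a true frame with $j<m$.

(i) There is $y\in K^+$ with $|y|_A=|y-o|=t$.

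(ii) Every $y\in K^+\cap\B(o,2t)$ is within $3\kappa^2t$ of a candidate that
lies in $K^+$.

(iii) If $x\in K^+\cap\B(o,3t)$ is high, then $(A_x,o_x)$ is true.
\end{lem}

\emph{Proof.} (i) By {\bf A2}, some $p\in K$ has $|p|_A\ge r$. Also $|p-o|\le3$.
Put $\mu=t/|p|_A\le\kappa\rho_j$ and
$$
y=o+\mu Q(p-o)=\mu p+(1-\mu)\Big(o-\frac{\mu}{1-\mu}(I-Q)(p-o)\Big).
$$
The point in the large parentheses lies in $A\cap\B(o,\rho_j)$, so $y\in K^+$.

(ii) The point $y'=o+(1-\kappa^2)(y-o)$ lies in $K^+$, within $2\kappa^2t$ of
$y$. Take a net point $w$ within $\kappa^3t$ of $y'$. By Lemma \ref{descent},
$x=\D(w,\kappa^3t)$ lies in $K^+$, and
$|x-y'|\le\kappa^3t+\kappa^2t/25\le\kappa^2t$. Since
$|y'-o|\le2t-2\kappa^2t$, the point $x$ is a candidate.

(iii) Write a point of $A_x\cap\B(o_x,\rho_{j+1})$ as $o_x+\lambda(x-o)+\xi$
with $\xi$ parallel to $A$. Applying $Q$ to its difference from $o_x$ gives
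$|\lambda|\le\rho_{j+1}/(\kappa t)=\kappa^3$. Hence $|\xi|\le4\kappa^3t$. With
$\mu=\kappa^2-\lambda\in[\kappa^2/2,1]$, the point equals
$(1-\mu)x+\mu(o+\xi/\mu)$. It lies in $K^+$ because
$|\xi|/\mu\le8\kappa t\le\rho_j$. \eop

\begin{lem}\label{invariant}
(i) For every frame, all queries made during $\Search(A,o,s)$ lie in
$\B(o,\rho_j)$. A reported vector $b$ is a convex combination of the answers to
these queries, and $\Psi_A(b)\le2-s\kappa^2$.

(ii) If the frame is true, then $\Search(A,o,s)$ does not fail.
\end{lem}

\emph{Proof.} We use backward induction on $j$, for all $s$ at once.

(i) This is clear in Step 1. In the other steps, all walks and the centers of
all new frames lie in $\B(o,3t)$, and $3t+\rho_{j+1}\le\rho_j$. The energy bound
is checked in Step 4. It is inherited in Step 5 because $\Psi_A\le\Psi_{A_z}$.

(ii) If $j=m$, then $\B(o,\rho_m)\subseteq K+\B(0,\rho_m/2)$. Comparing support
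functions gives $\B(o,\rho_m/2)\subseteq K$, so the call succeeds. If $j<m$, a
failure can occur only in Step 5. Suppose that this step is reached.

By Lemma \ref{frames} (iii) and induction, every candidate in $K^+$ is kept. By
Lemma \ref{frames} (i) and (ii), some kept candidate $x_0$ has
$\big||x_0|_A-t\big|\le3\kappa^2t$. It is high, so there is at least one report.
We proceed in two steps.

Step (a). \emph{The reports nearly agree, and $x^*$ and $z$ are high.} Let $x$
be a kept high candidate. Since Step 4 did not report, (i) and (\ref{energy})
give
$$
2-s\kappa^2<\Psi_A(b_x)\le2-(s-1)\kappa^2-\langle b_x,e_x\rangle^2.
$$
In the same way, the parallelogram law for $\Psi_A$ gives
$$
2-s\kappa^2<\Psi_A\Big(\frac{a+b_x}2\Big)\le2-(s-1)\kappa^2-\frac{|a-b_x|^2}4.
$$
Therefore
\begin{equation}\label{agree}
|\langle b_x,e_x\rangle|<\kappa,\qquad|a-b_x|<2\kappa.
\end{equation}
It follows that $|\langle a,Q(x-o)\rangle|\le6\kappa t$. This bound also holds
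for low candidates, since $|a|\le1$. Thus $\Phi(x^*)\ge\Phi(x_0)\ge-7\kappa t$,
and so $\big||x^*|_A-t\big|\le13t/50$. As $|z-x^*|\le t/25$, both $x^*$ and $z$
are high.

Step (b). \emph{We have $|x^*|_{K^+}\le\kappa t$.} Suppose instead that
$d=|x^*|_{K^+}>\kappa t$, and put $\nu=\nu_{K^+}(x^*)$. By (i), the report
$b_{x^*}$ is an average of bearings taken within
$2\kappa^2t+\rho_{j+1}\le3\kappa^2t$ of $x^*$. By Lemma \ref{convex} (iii),
those query points lie outside $K^+$, and their normals differ from $\nu$ by at
most $6\kappa$. Hence $\langle b_{x^*},-\nu\rangle\ge\cos\theta-6\kappa=94\kappa$.
Lemma \ref{convex} (iv) gives $|\nu-Q\nu|\le2t/\rho_j\le2\kappa$. Together with
(\ref{agree}), this yields $\langle a,-Q\nu\rangle\ge90\kappa$. The point
$y=P_{K^+}(x^*)=x^*-d\nu$ therefore satisfies
$$
\Phi(y)\ge\Phi(x^*)+(90\kappa-50\kappa)d>\Phi(x^*)+40\kappa^2t.
$$
Moreover, $y\in\B(o,2t)$ because $o\in K^+$. By Lemma \ref{frames} (ii), some
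kept candidate lies within $3\kappa^2t$ of $y$. Since $\Phi$ is $2$-Lipschitz,
this candidate has a larger value than $x^*$, a contradiction.

Now $z\in K^+$ by Lemma \ref{descent}, and $(A_z,o_z)$ is true by Lemma
\ref{frames} (iii). By induction, the last call does not fail. \eop

\emph{Proof of Theorem \ref{upper}.} Put $o=\D(0,1)\in K^+$ and
$s_0=\lfloor2/\kappa^2\rfloor+1$, and run $\Search(\{o\},o,s_0)$. The frame is
true, so the call does not fail. It cannot report, because the energy is
nonnegative and $2-s_0\kappa^2<0$. Hence it succeeds. The $2m$ points of $K$
found in Step 1 have a convex hull containing a ball of radius
$\rho_m/(2\sqrt m)\ge\rho$, where $\rho=(10^{-11}r\cos^5\theta)^m$.

Each net has at most $L=(5/\kappa^3)^m$ points. A chain of nested calls has
length at most $m$. At most $s'=\min\{m,s_0\}$ of its links come from Step 3,
each with at most $L$ choices. The other links come from Step 5, each with one
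choice. So there are at most $2^{m+1}L^{s'}$ calls. Apart from its subcalls,
each makes at most
$$
2m+(L+1)\big(1+2\sec^2\theta\log(2/\eta)\big)
$$
queries. We have $s'\le C\bar k$ and $\log(2/\eta)\le Cm\log(2\sec\theta/r)$.
Also $\log L\le Cm\log\sec\theta$, because $\sec\theta\ge\sqrt2$. This proves
the first assertion.

Let $\B(o_i,\rho)\subseteq X_i$ be the balls found. Every query is a membership
test. Apply Lemma \ref{member} to $X_1\times\dots\times X_n$ and
$$
\varphi(y_1,\dots,y_n)=\Big(\sum_i|y_i-\bar y|^2\Big)^{1/2},\qquad
\bar y=\frac1n\sum_iy_i,
$$
with accuracy $\varepsilon/(3\sqrt n)$. The minimum of $\varphi$ is
$\sqrt{f^*}\le\sqrt n$, and $f(\bar y)\le\varphi(y)^2$. So $\bar y$ is an
$\varepsilon$-solution.

Finally, suppose $\B(p,r)\subseteq\bigcap_iX_i$, and put
$X_i'=o_i+(1-r/2)(X_i-o_i)$. Since $|p-o_i|\le2-r$, every $X_i'$ contains $p$.
Moreover, $\B(o_i,\rho/2)\subseteq X_i'$ and $X_i'+\B(0,r\rho/2)\subseteq X_i$.
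Membership in $X_i'$ takes one query. An $(r\rho/2)^2$-solution for the sets
$X_i'$, found as above, lies in $\bigcap_iX_i$. \eop

\subsection{Lower Bound}

The next result shows that the factor $\bar k$ in the exponent is necessary.

\begin{them}\label{lower}
Let $\sec\theta\ge100$ and $m\ge4$, and put
$$
k=\big\lfloor\min\{m/4,\,10^{-4}\sec^2\theta\}\big\rfloor,\qquad
r=(10^4\sqrt k)^{-(3k+1)}.
$$
Suppose that an algorithm with at most $N$ queries performs one of the following
tasks with probability at least $2/3$:

(i) it finds a point of $\bigcap_iX_i$ whenever this set contains a ball of
radius $r$;

(ii) it finds an $r^2$-solution whenever {\bf A2} holds.

\noindent Then $N\ge\frac23(4/3)^{km/4}-1$.
\end{them}

\begin{rem}
For fixed $\theta$ and large $m$, neither $k$ nor $r$ depends on $m$. For this
$r$, Theorems \ref{upper} and \ref{lower} place the optimal number of queries
per agent between $\exp(cm\sec^2\theta)$ and
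$\exp(Cm\sec^2\theta\log\sec\theta)$, when $n$ is fixed and $m$ is large. If
$\cos\theta$ is of order $m^{-1/2}$, the lower bound is $\exp(\Omega(m^2))$.
\end{rem}

The hard sets are the leaves of a tree of depth $k$. Let $a_0,a_1,\dots,a_k$ be
orthonormal, and let $E$ be their orthogonal complement. A node of depth $j$ is
a sequence $(u_1,\dots,u_j)$ of orthonormal vectors in $E$. For $j<k$, the
subspace of $E$ orthogonal to $u_1,\dots,u_j$ has dimension at least
$m-2k\ge m/2$. By Lemma \ref{nets} (ii), we can fix in it a finite family of at
least $(4/3)^{m/4}$ unit vectors with pairwise inner products at most $1/2$.
These are the choices of $u_{j+1}$. The tree has $M\ge(4/3)^{km/4}$ leaves.

Put $\delta=10^{-4}k^{-1/2}$ and $\tau_j=\delta^{3j-2}$, so that
$r=\tau_{k+1}$. Along a branch, start from $o_0=0$ and $A_0=F_0=\{0\}$, and
define for $1\le j\le k$
\begin{align*}
e_j&=(a_j+u_j)/\sqrt2,&A_j&=A_{j-1}+\mbox{span}\{a_j,u_j\},\\
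o_j&=o_{j-1}+\tau_je_j,&
F_j&=\co\big(F_{j-1}\cup(A_j\cap\B(o_j,\delta\tau_j))\big).
\end{align*}
The \emph{body} of the leaf is $K=\co(F_k\cup\B(o_k,r))$. It lies in
$\B(0,2\delta)$. Two children of the same node have directions $e_j,e_j'$ with
\begin{equation}\label{sibling}
\langle e_j,e_j'\rangle\le3/4.
\end{equation}

The vector $a_j$ is common to all nodes of depth $j$. Near one such node, $-a_j$
points roughly towards all of its siblings and is almost tangent to the bodies
below it. Thus $-(a_1+\dots+a_k)$ can serve all $k$ levels at once, and its
length is only $\sqrt k$. This is the reason for the next lemma, which is proved
in the Appendix.

\begin{lem}\label{tree}
The $M$ bodies form a $\theta$-compatible family, and almost every point lies in
at most one of them.
\end{lem}

\emph{Proof of Theorem \ref{lower}.} We apply Lemma \ref{hide} (ii), with the
bodies as the sets $X_1^j$. It gives $(N+1)/M\ge2/3$ once the sets $X_2$ and
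$S^j$ are chosen suitably. For task (i), take $X_2=\B(0,1/2)$ and $S^j=X_1^j$.

For task (ii), take $X_2=\{x\in\B(0,1/2):\langle x,a_0\rangle\ge1/4\}$, and let
$S^j$ be the set of $r^2$-solutions. We show that these sets are disjoint. Call
$\langle x,a_0\rangle$ the height of $x$, and call the component orthogonal to
$a_0$ horizontal. All of $F_k$ has height zero. Hence the distance from a body
$K$ to $X_2$ is $\Delta=1/4-r\ge1/5$, and $f^*=\Delta^2/2$.

Let $x$ be an $r^2$-solution, $y_1=P_K(x)$ and $y_2=P_{X_2}(x)$. Then
$$
\tfrac12|y_1-y_2|^2+2\big|x-\tfrac12(y_1+y_2)\big|^2=f(x)\le\tfrac12\Delta^2+r^2.
$$
The heights of $y_1$ and $y_2$ differ by at least $\Delta$. It follows that the
horizontal part of $x-y_1$ has norm at most $\sqrt2\,r$, and that $y_1$ has
height at least $r-5r^2$. Write $y_1$ as a convex combination of a point of
$F_k$ and a point of $\B(o_k,r)$. The first weight is at most $5r$, so
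$|y_1-o_k|\le6r$. Thus the horizontal part of $x$ is within $8r$ of $o_k$.

If two branches first differ at depth $i$, then (\ref{sibling}) gives
$$
|o_k-o_k'|\ge\tau_i/\sqrt2-4\tau_{i+1}\ge\tau_k/2>16r.
$$
So the sets $S^j$ are disjoint. \eop

\section{Conclusions}

We studied SDOP when the agents measure only directions and the angular error
does not decay. For general convex sets, the problem is solvable exactly when
the error is below $\pi/4$, and a distributed protocol then reaches an optimum.
For sets with interior, it is solvable at every angle below $\pi/2$, and the
exponent of the query complexity is of order $m\min\{m,\sec^2\theta\}$ up to a
factor $\log\sec\theta$ as $\theta\to\pi/2$. We have not removed this factor,
and we have not determined the exponent at moderate angles, where the constants
of Theorem \ref{lower} give no information.

\section*{Appendix}

\textbf{Proof of Lemma \ref{tree}.} Backward induction along a branch, using
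$2\tau_{j+2}\le\delta\tau_{j+1}$, shows that its body $K$ satisfies
\begin{align}
K&\subseteq\co\big(F_j\cup\B(o_j,2\tau_{j+1})\big),&&0\le j\le k,\label{inc1}\\
K&\subseteq\co\big(F_j\cup\B(o_{j+1},\delta\tau_{j+1})\big),&&0\le j<k.\label{inc2}
\end{align}
Indeed, (\ref{inc1}) holds for $j=k$, its case $j+1$ implies (\ref{inc2}) for
$j$, and this implies (\ref{inc1}) for $j$. Let $Q_j$ be the orthogonal
projection onto $A_j^\perp$. Since $Q_jo_{j+1}=\tau_{j+1}e_{j+1}$, (\ref{inc2})
gives
\begin{equation}\label{thin}
\angle(q,e_{j+1})\le\arcsin\delta\quad\mbox{and}\quad
\Big|\frac q{|q|}-e_{j+1}\Big|\le2\delta
\qquad\mbox{for }q\in Q_jK\setminus\{0\}.
\end{equation}

Fix $v$ outside the finitely many proper subspaces $A_k$. Call a node of depth
$j$ \emph{active} if there are $y\in A_j$ and $R>0$ with
$$
A_j\cap\B(y,R)\subseteq F_j,\qquad|v-y|\le\delta R.
$$
The root is active. At an active node, $P_{A_j}(v)\in F_j$. Hence
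$|v|_{F_j}=|Q_jv|$ and $\nu_{F_j}(v)=Q_jv/|Q_jv|$. By Lemma \ref{convex} (iv),
every body $K$ below an active node with $v\notin K$ satisfies
\begin{equation}\label{tangent}
|\langle\nu_K(v),a_1+\dots+a_j\rangle|\le\delta\sqrt k=10^{-4}.
\end{equation}
Here a leaf is counted as lying below itself. We prove three claims.

\medskip
(i) \emph{If a node of depth $j$ is not active, then every body $K$ below it has
$v\notin K$ and $\langle\nu_K(v),\nu_{F_j}(v)\rangle\ge1-2\delta$.}

By (\ref{inc1}), $P_K(v)=(1-\mu)y_0+\mu z$ with $\mu\in[0,1]$, $y_0\in F_j$ and
$|z-o_j|\le2\tau_{j+1}$. If $\mu=0$, then $|v|_K=|v|_{F_j}$. Otherwise put
$y=(1-\mu)y_0+\mu o_j$ and $R=\mu\delta\tau_j$. Then
$A_j\cap\B(y,R)\subseteq F_j$ and $|P_K(v)-y|\le2\delta^2R$. The node is not
active, so $|v-y|>\delta R$. Therefore
$$
|v|_K\ge|v-y|-2\delta^2R\ge(1-2\delta)|v-y|\ge(1-2\delta)|v|_{F_j}.
$$
Since $|v|_{F_j}>0$, the claim follows in both cases from Lemma \ref{convex}
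(ii).

\medskip
(ii) \emph{Suppose that a node of depth $i$ and one of its children are active.
Let $K$ be a body below a different child. Then $v\notin K$, and
$\langle\nu_K(v),a_1+\dots+a_j\rangle\ge1/8$ whenever $i<j\le k$.}

Let $e$ be the direction of the active child and $e'$ that of the other child.
Put $w=Q_iv$, and take $y,R$ from the definition for the active child. The point
$y-Re$ lies in the set $F_{i+1}$ of that child. By (\ref{thin}), its inner
product with $e$ is nonnegative, so $|Q_iy|\ge R$. Thus
$|w-Q_iy|\le\delta|Q_iy|$, and (\ref{unit}) and (\ref{thin}) give
\begin{equation}\label{near}
\Big|\frac w{|w|}-e\Big|\le4\delta.
\end{equation}
Put $p=P_K(v)$ and $q=Q_ip$. Since $v-w\in F_i\subseteq K$, we have
$|v-p|\le|w|$ and
$$
0\ge\langle v-p,v-w-p\rangle=|P_{A_i}(v-p)|^2-\langle w-q,q\rangle.
$$
So $|q|^2\le\langle w,q\rangle$. By (\ref{sibling}), (\ref{thin}) and
(\ref{near}), $|q|\le(3/4+6\delta)|w|\le\frac45|w|$.

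The vector $\bar a=a_{i+1}+\dots+a_j$ is orthogonal to $A_i$ and has norm at
most $\sqrt k$. Also $\langle e,\bar a\rangle=\langle e',\bar a\rangle=1/\sqrt2$.
Hence
$$
\langle v-p,\bar a\rangle=\langle w-q,\bar a\rangle
\ge\frac{|w|-|q|}{\sqrt2}-6\delta\sqrt k\,|w|\ge0.14\,|w|.
$$
Therefore $v\ne p$ and $\langle\nu_K(v),\bar a\rangle\ge0.14$. The claim follows
from (\ref{tangent}) at depth $i$.

\medskip
(iii) \emph{If an active node of depth $j$ has no active child, there is a
vector $b$ with $|b|\le7$ such that $\langle b,\nu_K(v)\rangle\ge1-2\delta$ for
all bodies $K$ below it with $v\notin K$.}

If $j=k$, take $b=\nu_K(v)$, or $b=0$ when $v\in K$. Let $j<k$ and $w=Q_jv$.
Choose a child whose direction makes the smallest angle with $w$, and let $F^*$
be its set $F_{j+1}$. Put
$$
b=\nu_{F^*}(v)+6\,\nu_{F_j}(v).
$$
For bodies below this child, the bound follows from (i) and Lemma \ref{convex}
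(ii). By (\ref{sibling}), the direction of any other child makes an angle of at
least $\beta=\frac12\arccos\frac34$ with $w$, and $\sin\beta=1/\sqrt8$. For a
body $K$ below such a child, (\ref{thin}) gives
$$
|v|_K\ge|w-Q_jP_K(v)|\ge|w|\sin(\beta-\arcsin\delta)\ge|w|/3.
$$
By Lemma \ref{convex} (ii), $\langle\nu_{F_j}(v),\nu_K(v)\rangle\ge1/3$. Hence
$\langle b,\nu_K(v)\rangle\ge-1+2=1$.

\medskip
Now start at the root and pass to an active child for as long as there is one.
Let $j$ be the depth of the last node, and take $b$ from (iii). By (i) and (ii),
$v$ lies in no body, except possibly the body of this node when $j=k$. This
proves the second assertion of the lemma. Put
$$
G=64(a_1+\dots+a_j)+b,\qquad|G|\le71\sqrt k.
$$
Let $K$ be a body with $v\notin K$; there is at least one, since $M\ge2$. If $K$
lies below the last node, (iii) and (\ref{tangent}) give
$\langle G,\nu_K(v)\rangle\ge1-2\delta-64\cdot10^{-4}\ge3/4$. Otherwise its
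branch leaves our path at some depth $i<j$, and (ii) gives
$\langle G,\nu_K(v)\rangle\ge8-7=1$. Thus $G\ne0$, and $g=-G/|G|$ satisfies
$$
\langle g,-\nu_K(v)\rangle\ge\frac{3}{284\sqrt k}>\frac1{100\sqrt k}\ge\cos\theta
$$
for every such $K$. The family is $\theta$-compatible. \eop

\end{document}
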